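# Safe Step Sizes Provably Accelerate Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A coordinate descent step on a convex quadratic cannot increase the objective when its normalized step size lies in $(0,2)$. Young showed in 1954 that such *safe* steps reach the accelerated $\sqrt\kappa$ rate on consistently ordered matrices. For general matrices, the known guarantees are linear in the condition number $\kappa$. We prove that safe steps attain the $\sqrt\kappa$ rate on every least-squares problem, without momentum or averaging. In dimension $d$, a schedule adapted to the instance needs $O(d\sqrt\kappa\log(1/\varepsilon))$ coordinate updates, and this dependence on $d$ and $\kappa$ is optimal. For $\kappa\ge d$, a periodic schedule that depends only on the matrix needs $\tilde O(\sqrt{d\kappa}\log(1/\varepsilon))$ updates of each coordinate. It uses a single step size when the Hessian is nonsingular, and the factor $\sqrt d$ is necessary. The proofs generate safe step sizes in alignment with a backbone algorithm, then freeze them as in the analysis of learned optimizers.

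## 1 Introduction

Learning to optimize (L2O) replaces hand-set parameters of an algorithm with parameters fitted to the problem. In Math-L2O [1], a recurrent network outputs coordinate-wise step sizes. Song, Lin and Xu [2] analyze this model on least squares using two ideas. First, the normalized step sizes are confined to $(0,2)$. Once their values are frozen, the unrolled method is a product of linear maps that can be bounded without knowing how the values were produced. Second, the model is aligned with a backbone algorithm whose convergence is already understood. Their subject is the convergence of training.

We use the first of these ideas on an older question. Coordinate descent (CD) with step sizes in $(0,2)$ is successive over-relaxation (SOR), and it has the same error recursion as the relaxed Kaczmarz method. Young [3] proved that, on consistently ordered matrices, a step size close to $2$ reduces the number of sweeps from order $\kappa$ to order $\sqrt\kappa$. Later extensions also require structure in the matrix [4], such as a splitting into two orthonormal blocks [5, 6]. For arbitrary matrices, randomized CD needs $O(d\kappa\log(1/\varepsilon))$ updates [7, 8], and the bounds for cyclic, shuffled and optimally permuted SOR are linear in $\kappa$ as well [9, 10, 11]. Acceleration on all quadratics is available through momentum [12, 13] or long gradient steps [14, 15], but neither is a sequence of safe coordinate steps. For step size $2$ with averaging, Steinerberger [16] asks whether a well-chosen order can improve the dependence on the matrix. To our knowledge, the following question has remained open:

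> Can the choice of coordinates and of step sizes in $(0,2)$, with nothing else, give the $\sqrt\kappa$ rate on every convex quadratic?

There are two obstacles. First, acceleration forces some step sizes close to $2$, and such steps barely decrease the objective. Second, for a general matrix no schedule of bounded period accelerates, so it is not enough to study the iteration matrix of one sweep.

In this work we answer the question affirmatively. Our schedules come from a recurrent generator whose hidden state is Gaussian at all times. The generator follows a slow process and emits a coordinate update only occasionally. Freezing the emitted step sizes then removes the hidden state from the analysis. Our contributions are as follows.

1. Every instance of rank $b$ has a safe schedule that halves the objective in $16\sqrt{bd\kappa}$ updates (Theorem 4.2). This is optimal up to a constant (Theorem 6.1).
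2. For $\kappa\ge d$, every matrix has a periodic safe schedule that works for all right-hand sides and uses each coordinate $\tilde O(\sqrt{d\kappa}\log(1/\varepsilon))$ times (Theorem 5.4). For sparse matrices it can be run as ordinary cyclic sweeps (Corollary 5.5). The factor $\sqrt d$ is necessary (Theorem 6.3).
3. Dimension-free acceleration requires adapting to the instance. In high dimension, every coordinate order chosen without seeing the instance can be forced to take $\Omega(d\kappa)$ updates (Theorem 6.2).

These theorems count the updates in a schedule. The schedules are constructed in randomized time polynomial in $d$ and $\kappa$, and that cost is not included in the counts.

Several tools are borrowed. The transition of the hidden state is the reflection-maximal coupling of Gaussians [17], and its motion resembles that of the bouncy particle sampler [18]. Following a slow process with few moves is the idea of Follow the Lazy Leader [19]. Bounding a long sum by the difference of two stationary Gaussians is due to Liu, Sah and Sawhney [20]. Section 5 uses the rotating frame of coherent averaging [21].

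## 2 Preliminary

This section defines the problem and the schedules, and then records the linear form of a frozen schedule.

### 2.1 Definitions

Let $\mathbf M=[a_1,\dots,a_d]\in\mathbb R^{b\times d}$ have full row rank and unit columns. The objective is

$$
\min_{x\in\mathbb R^d} f(x)=\tfrac12\|\mathbf Mx-y\|^2 , \tag{1}
$$

and its minimum is $0$. Every convex quadratic that is bounded below takes this form after deleting unused variables, rescaling the others and subtracting a constant. Write $A=\mathbf M^\top\mathbf M$ and $H=\mathbf M\mathbf M^\top$. Throughout, $\kappa\ge1$ is any number such that

$$
H\succeq\kappa^{-1}I .
$$

Since $\|H\|\ge1$, the usual condition number of $H$ is one valid choice. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. The notation $\tilde O$ hides powers of $\log(2d)$ only, and $\varepsilon\in(0,1/2]$.

**Safe schedules.** A *schedule* is a sequence $(i_t,\omega_t)_{t=1}^T$. It defines the iteration

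$$
x_t=x_{t-1}-P_t\odot\nabla f(x_{t-1}),\qquad P_t=\omega_te_{i_t}. \tag{2}
$$

This is the coordinate-wise update of [1, 2] with one active coordinate, normalized by the smoothness constant of that coordinate. The schedule is *safe* if every $\omega_t$ lies in $(0,2)$. Its *load* is the largest number of times that any one coordinate occurs. An *instance* is a pair $(y,x_0)$.

### 2.2 Linear Form of a Frozen Schedule

The residual $r_t=\mathbf Mx_t-y$ satisfies

$$
r_t=(I-\omega_ta_{i_t}a_{i_t}^\top)r_{t-1},\qquad
\|r_t\|^2=\|r_{t-1}\|^2-\omega_t(2-\omega_t)\langle a_{i_t},r_{t-1}\rangle^2 . \tag{3}
$$

Thus $f$ never increases along a safe schedule. Moreover, however the schedule was generated, its *frozen map* obeys

$$
W=(I-\omega_Ta_{i_T}a_{i_T}^\top)\cdots(I-\omega_1a_{i_1}a_{i_1}^\top),\qquad \|W\|\le1. \tag{4}
$$

This is the freezing idea of [2]. We state it for residuals because the corresponding factors acting on $x$ can have Euclidean norm above one. No lemma of [2] is used below.

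Equation (3) is also the error recursion of relaxed Kaczmarz on a consistent system with rows $a_i^\top$, so all our results apply to that method. We write $R_i=I-2a_ia_i^\top$ for the reflection associated with coordinate $i$.

## 3 Acceleration Framework

We first explain why the usual schedules cannot answer the question. We then introduce the generator and align it with a backbone algorithm.

### 3.1 Limitations of Existing Schedules

Step sizes bounded away from $2$ require $\Omega(d\kappa)$ updates, as Theorem 6.1 will show. Step sizes near $2$ do not suffice either if a short pattern is repeated. To see this, take $b=d$ and $A=(1-\kappa^{-1})\mathbf 1\mathbf 1^\top+\kappa^{-1}I$. Expanding (4) gives $I-W=\mathbf MC\mathbf M^\top$ with $\|C\|\le3^T$. Hence

$$
|\det(I-W)|\le 3^{Td}\det A\le3^{Td}\,d\,\kappa^{1-d},
$$

and $W$ has an eigenvalue within $2\cdot3^T\kappa^{-1+1/d}$ of $1$. A pattern of bounded length $T$ therefore needs order $\kappa^{1-1/d}$ repetitions. For $d\ge3$, the period of an accelerated schedule must grow with $\kappa$.

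### 3.2 Aligning a Schedule to a Backbone Algorithm

Our generator is built from one transition. It shifts a Gaussian vector when it can and reflects it otherwise.

**Lemma 3.1.** *Let $Z$ be a standard Gaussian vector in a Euclidean space. Let $\rho$ be an orthogonal involution of that space, and let $w$ be a fixed vector with $\rho w=-w$. Define*

$$
\pi(Z)=\big(1-e^{-\langle Z,w\rangle-\|w\|^2/2}\big)_+,\qquad
Z'=\begin{cases}\rho Z&\text{with probability }\pi(Z),\\ Z+w&\text{otherwise.}\end{cases} \tag{5}
$$

*Then $Z'$ is standard Gaussian. The first case, called a reflection, has probability at most $\|w\|/\sqrt{2\pi}$. It occurs only when $\|Z+w\|>\|Z\|$.*

The proof is in Appendix A.1.

Now let $\bar r_0,\dots,\bar r_n$ be the residuals of any safe schedule, which we call the backbone. Fix $\sigma>0$ and draw $Z_0\sim N(0,I_b)$. At backbone step $t$, which uses coordinate $i_t$, obtain $Z_t$ from $Z_{t-1}$ by (5) with

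$$
\rho=R_{i_t},\qquad w=(\bar r_{t-1}-\bar r_t)/\sigma. \tag{6}
$$

The shadow point $\bar r_t+\sigma Z_t$ stays fixed under a shift. Under a reflection, it turns out to make exactly one safe step. We freeze these steps and apply them to the unperturbed starting point.

**Lemma 3.2.** *Let $\mathcal L=\sum_{t=1}^n\|\bar r_t-\bar r_{t-1}\|$. The construction above gives a random safe schedule whose length $T$ and frozen map $W$ satisfy*

$$
\mathbb E\,T\le\frac{\mathcal L}{\sigma\sqrt{2\pi}},\qquad
\big(\mathbb E\|W\bar r_0-\bar r_n\|^2\big)^{1/2}\le2\sigma\sqrt b .
$$

The proof is in Appendix A.2. The number $n$ of backbone steps appears in neither bound. The new schedule pays only for the distance that the backbone travels.

## 4 Accelerated Convergence of Instance-Dependent Schedules

We take greedy CD as the backbone. It uses step size $1$ and a coordinate maximizing $|\langle a_i,\bar r_{t-1}\rangle|$. The proofs for this section are in Appendix A.3.

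### 4.1 Bound the Length of the Backbone

Greedy CD may take order $d\kappa$ steps, but the length of its path is at most of order $\sqrt{d\kappa}$.

**Lemma 4.1.** *Greedy CD satisfies $\|\bar r_t\|^2\le(1-\frac1{d\kappa})^t\|\bar r_0\|^2$ and $\sum_{t\ge1}\|\bar r_t-\bar r_{t-1}\|\le2\sqrt{d\kappa}\,\|\bar r_0\|$.*

### 4.2 Accelerated Convergence Rate

Combining Lemmas 3.2 and 4.1 gives the first main result.

**Theorem 4.2.** *For every $\mathbf M$ and every instance, there is a safe schedule with $f(x_T)\le\varepsilon f(x_0)$ and*

$$
T\le16\sqrt{bd\kappa}\,\lceil\log_2(1/\varepsilon)\rceil\le16\,d\sqrt\kappa\,\lceil\log_2(1/\varepsilon)\rceil .
$$

**Remark 1.** The order $d\sqrt\kappa$ is the update count of accelerated CD with momentum [12, 13]. Here every update changes one coordinate, no update increases $f$, and the guarantee is for the last iterate.

## 5 One Schedule for All Instances

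Classical SOR fixes its schedule once per matrix. This section constructs an accelerated schedule of that kind. We assume $\kappa\ge d$, which is the range in which $\sqrt{d\kappa}\le\kappa$. The proofs are in Appendix B.

The starting point is the identity

$$
I-(2-\gamma)a_ia_i^\top=R_i\,(I-\gamma a_ia_i^\top). \tag{7}
$$

A step size near $2$ is thus a weak damping followed by a reflection. The reflections rotate the directions in which later damping acts. We choose them so that these directions are isotropic on average. The method is then aligned with under-relaxed CD on a well-conditioned problem.

### 5.1 Construction

Define

$$
\ell_i=a_i^\top H^{-1}a_i,\qquad q_i=H^{-1}a_i-\ell_ia_i,\qquad V_i=\tfrac12(a_iq_i^\top+q_ia_i^\top).
$$

The leverage score $\ell_i$ is a diagonal entry of the projector $\mathbf M^\top H^{-1}\mathbf M$. It lies in $(0,1]$, and it equals $1$ when $b=d$. We have $q_i\perp a_i$ and $\|q_i\|^2\le a_i^\top H^{-2}a_i\le\kappa$. It follows that

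$$
R_iV_iR_i=-V_i,\qquad \|V_i\|_F^2\le\kappa/2,\qquad \sum_{i=1}^d\big(V_i+\ell_ia_ia_i^\top\big)=I. \tag{8}
$$

We use the following quantities:

$$
\begin{aligned}
&\tau=100\sqrt d, &&\Lambda=2\sqrt{\kappa\ln(2d)}, &&m=\Lambda\tau=200\sqrt{d\kappa\ln(2d)},\\
&N=\lceil300d^2\kappa\tau\rceil, &&h=\tau/N, &&\theta=h\Lambda=m/N,\\
&\chi=2\lceil\log_2d\rceil+1,\quad &&\eta=1/(4m\chi),\quad &&\omega^{(i)}=2-\eta\ell_i .
\end{aligned} \tag{9}
$$

The hidden state is now a symmetric $b\times b$ matrix, and the inner product is the Frobenius one. Draw a standard Gaussian $Z_0$ in this space and independent uniform variables $\xi_t\in[0,1]$. The generator runs for $N$ rounds of $d$ *ticks*. In each round, the coordinate $i_t$ of tick $t$ runs through $1,\dots,d$. At tick $t$ it does the following.

1. It applies (5) with $\rho Z=R_{i_t}ZR_{i_t}$ and $w=hV_{i_t}$, reflecting if and only if $\xi_t<\pi(Z_{t-1})$.
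2. If the tick reflects, it emits coordinate $i_t$ once.
3. If the tick does not reflect and $\xi_t<\theta$, it emits coordinate $i_t$ twice.

Every emitted update of coordinate $i$ has step size $\omega^{(i)}\in(0,2)$. A tick is *marked* if $\xi_t<\theta$, and *stray* if it reflects but is not marked. The ticks that emit are exactly those that are marked or stray, and we call them *active*.

Set $U_0=I$. Let $U_t=R_{i_t}U_{t-1}$ if tick $t$ reflects, and $U_t=U_{t-1}$ otherwise. The rotated columns are the unit vectors $\alpha_t=U_{t-1}^\top a_{i_t}$.

### 5.2 Isotropy and Linear Convergence

The first lemma shows that the rotated columns are nearly isotropic, however ill-conditioned $\mathbf M$ is.

**Lemma 5.1.** *The matrix $S=h\sum_{t=1}^{dN}\ell_{i_t}\alpha_t\alpha_t^\top$ satisfies $\mathbb E\|S-\tau I\|\le\tau/20$.*

The second lemma transfers this property to the marked ticks and counts the emitted updates.

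**Lemma 5.2.** *With probability at least $0.6$, all of the following hold.*

- *(i) The matrix $Q=\sum_{t\text{ marked}}\ell_{i_t}\alpha_t\alpha_t^\top$ satisfies $\frac m2I\preceq Q\preceq\frac{3m}2I$.*
- *(ii) There are at most $m$ stray ticks.*
- *(iii) Each coordinate has at most $2m$ marked ticks.*

The third lemma turns isotropy into contraction. It is a version of the estimates in [9, 10], and we include a proof.

**Lemma 5.3.** *Suppose $u_1,\dots,u_n\in\mathbb R^b$ satisfy $\mu I\preceq\sum_tu_tu_t^\top\preceq\chi^{-1}I$. Then*

$$
\|(I-u_nu_n^\top)\cdots(I-u_1u_1^\top)\|^2\le1-\mu/4 .
$$

**Theorem 5.4.** *Let $\kappa\ge d$. With probability at least $0.6$, the emitted schedule has load at most $5m$, and its frozen map satisfies $\|W\|^2\le1-1/(32\chi)$. Repeating it periodically gives $f(x_T)\le\varepsilon f(x_0)$ for all instances, with total load*

$$
O\big(\sqrt{d\kappa}\,\log^{3/2}(2d)\,\log(1/\varepsilon)\big). \tag{10}
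$$

*If $A$ is nonsingular, every update has the same step size $2-\eta$.*

**Remark 2.** In any fixed dimension, every positive definite system therefore admits Young's $\sqrt\kappa$ rate under SOR with one relaxation parameter, provided that the periodic ordering may repeat equations.

A *cyclic sweep* with step-size vector $P\in[0,2)^d$ updates coordinates $1,\dots,d$ in turn, using the entries of $P$ as step sizes.

**Corollary 5.5.** *Let $\kappa\ge d$, and let $A$ have at most $\Delta$ nonzero entries per row. There is a sequence of at most $32\Delta m$ cyclic sweeps whose frozen map satisfies $\|W\|^2\le1-1/(32\chi)$. For bounded $\Delta$, (10) therefore also bounds the number of sweeps.*

## 6 Optimality Analysis

We now bound from below the cost of reducing $f$ by a factor of $4$. All three bounds allow step sizes in $[0,2]$. The proofs are in Appendix C.

### 6.1 Number of Updates

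The first bound matches Theorem 4.2 in all three parameters.

**Theorem 6.1.** *Let $b$ be even, let $d$ be a multiple of $b$, and let $\kappa\ge1$. There are a matrix $\mathbf M$ and an instance for which $f(x_T)\le f(x_0)/4$ requires $T\ge\sqrt{bd\kappa}/6$. If all step sizes are at most $2-\delta$, it requires $T\ge\delta d\kappa/8$.*

### 6.2 Dependence on the Instance and on the Dimension

The schedules of Theorem 4.2 choose coordinates according to the instance, and they may use some coordinates much more often than others. Both freedoms are needed for a dimension-free speedup. The next two proofs use the fact that convex averaging is slow across a sparse cut [22].

**Theorem 6.2.** *For arbitrarily large $\kappa$, there is a matrix $\mathbf M$ with $\|A\|\le4$ and $d=2^{\Theta(\kappa)}$ that has the following property. Let $(i_1,\dots,i_T)$ be a possibly random coordinate sequence whose law does not depend on the instance. If every instance admits step sizes with $\mathbb Ef(x_T)\le f(x_0)/4$, then $T\ge d\kappa/560$.*

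Randomized CD attains $O(d\kappa)$ [7, 8]. When the dimension is unrestricted, the optimal worst-case value of $T/d$ is therefore $\Theta(\kappa)$ for orders that ignore the instance and $\Theta(\sqrt\kappa)$ for orders adapted to it.

**Theorem 6.3.** *For arbitrarily large $d$, there is a nonsingular $A$ with $\Delta\le5$ and $\kappa=2(d+1)$, together with an instance, such that every schedule achieving $f(x_T)\le f(x_0)/4$ has load at least $\sqrt{d\kappa}/28$.*

A sweep has load at most one. Hence the factor $\sqrt d$ in Theorem 5.4 and Corollary 5.5 cannot be replaced by a smaller power of $d$.

## 7 Conclusion

Step sizes in $(0,2)$ suffice for the accelerated rate on every convex quadratic. Instance-dependent schedules achieve the optimal order $\sqrt{bd\kappa}$ of updates per constant-factor reduction. Schedules fixed per matrix achieve the same dependence on $\kappa$, with a load whose power of $d$ is optimal. In both cases a Gaussian hidden state generates the schedule, and the frozen schedule is plain coordinate descent.

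## A Details for Instance-Dependent Schedules

In the appendices, $g$ denotes a standard normal random variable.

### A.1 Proof of Lemma 3.1

Let $\varphi$ be the standard Gaussian density, so that $1-\pi(z)=\min\{1,\varphi(z+w)/\varphi(z)\}$. The contribution of shifts to the density of $Z'$ at $z$ is

$$
\varphi(z-w)\big(1-\pi(z-w)\big)=\min\{\varphi(z-w),\varphi(z)\}.
$$

Since $\rho z+w=\rho(z-w)$ and $\rho$ is orthogonal, the contribution of reflections is

$$
\varphi(\rho z)\,\pi(\rho z)=\varphi(z)-\min\{\varphi(z),\varphi(z-w)\}.
$$

The two contributions sum to $\varphi(z)$.

Next, $\pi(z)>0$ exactly when $\langle z,w\rangle>-\|w\|^2/2$, that is, when $\|z+w\|>\|z\|$. Integrating $\varphi(z)-\varphi(z+w)$ over this set gives

$$
\mathbb E\,\pi(Z)=\Pr(|g|\le\|w\|/2)\le\|w\|/\sqrt{2\pi}. \qquad\square
$$

### A.2 Proof of Lemma 3.2

The vector $w$ in (6) is deterministic and parallel to $a_{i_t}$, so Lemma 3.1 applies at every step. Each $Z_t$ is therefore standard Gaussian, and the expected number $\mathbb E\,T$ of reflections is at most $\mathcal L/(\sigma\sqrt{2\pi})$.

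**Step 1: The shadow makes only safe steps.** Put $s_t=\bar r_t+\sigma Z_t$. A shift gives $s_t=s_{t-1}$. Suppose that step $t$ reflects. Let $a=a_{i_t}$, let $\bar\omega\in(0,2)$ be the backbone's step size, and write

$$
c=\langle a,\bar r_{t-1}\rangle,\qquad c'=\langle a,\bar r_t\rangle=(1-\bar\omega)c,\qquad u=\langle a,s_{t-1}\rangle .
$$

Let $\bar c=(c+c')/2=(1-\bar\omega/2)c$. The vectors $\sigma Z_{t-1}$ and $\sigma(Z_{t-1}+w)$ agree on $a^\perp$, and their components along $a$ are $u-c$ and $u-c'$. By Lemma 3.1, a reflection requires

$$
0<(u-c')^2-(u-c)^2=2\bar\omega\,c\,(u-\bar c).
$$

In particular $c\ne0$. Since $\bar c$ has the same sign as $c$, we get $0<\bar c/u<1$.

The vectors $s_t$ and $s_{t-1}$ agree on $a^\perp$, and $\langle a,s_t\rangle=c'-(u-c)=2\bar c-u$. Therefore

$$
s_t=(I-\omega aa^\top)s_{t-1},\qquad \omega=2(1-\bar c/u)\in(0,2).
$$

The generator emits the pair $(i_t,\omega)$.

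**Step 2: Freeze the schedule.** Let $W$ be the frozen map of the emitted pairs. Step 1 gives $Ws_0=s_n$, that is,

$$
W\bar r_0-\bar r_n=\sigma Z_n-\sigma WZ_0 .
$$

The map $W$ depends on $Z_0$, but (4) holds for every realization. Hence $\|W\bar r_0-\bar r_n\|\le\sigma(\|Z_n\|+\|Z_0\|)$. Minkowski's inequality and $\mathbb E\|Z_t\|^2=b$ complete the proof. $\square$

### A.3 Proofs of Lemma 4.1 and Theorem 4.2

**Proof of Lemma 4.1.** Let $c_t=\max_i|\langle a_i,\bar r_{t-1}\rangle|=\|\bar r_t-\bar r_{t-1}\|$. Then

$$
c_t^2\ge\frac1d\,\bar r_{t-1}^\top H\bar r_{t-1}\ge\frac{\|\bar r_{t-1}\|^2}{d\kappa},\qquad \|\bar r_t\|^2=\|\bar r_{t-1}\|^2-c_t^2 .
$$

This proves the first claim. If $\bar r_{t-1}\ne0$, it also gives

$$
\|\bar r_{t-1}\|-\|\bar r_t\|\ge\frac{c_t^2}{2\|\bar r_{t-1}\|}\ge\frac{c_t}{2\sqrt{d\kappa}} .
$$

Summing over $t$ proves the second claim. $\square$

**Proof of Theorem 4.2.** Assume $r_0\ne0$. Run greedy CD from $\bar r_0=r_0$ until $\|\bar r_n\|\le\|r_0\|/4$. Apply Lemma 3.2 with $\sigma=\|r_0\|/(8\sqrt b)$. By Lemma 4.1,

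$$
\mathbb E\,T\le\frac{16\sqrt{bd\kappa}}{\sqrt{2\pi}},\qquad
\big(\mathbb E\|Wr_0\|^2\big)^{1/2}\le\frac{\|r_0\|}4+\frac{\|r_0\|}4 .
$$

By Markov's inequality, the event $T>16\sqrt{bd\kappa}$ has probability below $2/5$, and the event $\|Wr_0\|^2>\|r_0\|^2/2$ has probability at most $1/2$. With probability at least $1/10$, the schedule therefore halves $f$ within $16\sqrt{bd\kappa}$ updates. Choose such a realization and repeat from the new point, for $\lceil\log_2(1/\varepsilon)\rceil$ stages in total. $\square$

## B Details for the Fixed Schedule

From (9) and $\kappa\ge d$ we have

$$
m\ge166\,d,\qquad h\le\frac1{300d^2\kappa},\qquad \theta\le\frac1{150\,d}. \tag{11}
$$

By (8) and Lemma 3.1, every $Z_t$ is standard Gaussian in the space of symmetric matrices. It has the law of $(G+G^\top)/2$, where $G$ is a $b\times b$ matrix of independent standard normal entries. Gordon's bound $\mathbb E\|G\|\le2\sqrt b$ [23, Theorem 5.32] gives $\mathbb E\|Z_t\|\le2\sqrt d$.

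### B.1 Proof of Lemma 5.1

Let $\tilde Z_t=U_t^\top Z_tU_t$. A reflection leaves $\tilde Z_t$ unchanged, and a shift adds $hU_{t-1}^\top V_{i_t}U_{t-1}$ to it. Define

$$
D_t=h\,\ell_{i_t}\alpha_t\alpha_t^\top+\tilde Z_t-\tilde Z_{t-1},\qquad\text{so that}\qquad \sum_{t=1}^{dN}D_t=S+\tilde Z_{dN}-Z_0 .
$$

In a round without reflections, $U_t$ is constant. By (8), the $D_t$ of that round sum to exactly $hI$. In any other round, their sum differs from $hI$ in norm by at most $h(d+d\sqrt\kappa+1)\le3hd\sqrt\kappa$.

Let $J$ be the total number of reflections. Since $Nh=\tau$,

$$
\|S-\tau I\|\le\|Z_0\|+\|Z_{dN}\|+3hd\sqrt\kappa\,J .
$$

Lemma 3.1 and (8) give $\mathbb EJ\le dN\cdot h\sqrt\kappa=\tau d\sqrt\kappa$. Using (11),

$$
\mathbb E\|S-\tau I\|\le4\sqrt d+3h\tau d^2\kappa\le\frac{4\tau}{100}+\frac\tau{100}=\frac\tau{20}. \qquad\square
$$

### B.2 Proof of Lemma 5.2

**Part (i).** Since $\theta=h\Lambda$,

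$$
Q-\Lambda S=\sum_{t=1}^{dN}\big(\mathbf 1\{\xi_t<\theta\}-\theta\big)\,\ell_{i_t}\alpha_t\alpha_t^\top .
$$

The vector $\alpha_t$ is determined by $Z_0,\xi_1,\dots,\xi_{t-1}$, so the summands are martingale differences. Thus $\mathbb E\|Q-\Lambda S\|_F^2\le dN\theta=dm$. Lemma 5.1 and (11) give

$$
\mathbb E\|Q-mI\|\le m/20+\sqrt{dm}\le0.13\,m .
$$

By Markov's inequality, (i) fails with probability at most $0.26$.

**Part (ii).** Tick $t$ is stray with probability $\mathbb E(\pi(Z_{t-1})-\theta)_+$. The variable $\langle Z_{t-1},V_{i_t}\rangle$ is centered normal with variance at most $\kappa/2$. Also $h\|V_{i_t}\|_F^2/2\le\Lambda/2$ by (11). Using $1-e^{-x}\le x$, we obtain

$$
\mathbb E\big(\pi(Z_{t-1})-\theta\big)_+
\le h\,\mathbb E\big(\sqrt{\kappa/2}\,g-\Lambda/2\big)_+
=h\sqrt{\kappa/2}\;\mathbb E\big(g-\sqrt{2\ln(2d)}\big)_+
\le\frac{h\sqrt\kappa}{4\sqrt\pi\,d}.
$$

The last step uses $\mathbb E(g-s)_+\le e^{-s^2/2}/\sqrt{2\pi}$ for $s\ge0$. The expected number of stray ticks is therefore at most $\tau\sqrt\kappa/(4\sqrt\pi)\le m/10$. So (ii) fails with probability at most $0.1$.

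**Part (iii).** The number of marked ticks of a given coordinate is binomial with mean $m$. By the Chernoff bound, (iii) fails with probability at most $de^{-m/3}<0.01$.

The three failure probabilities sum to less than $0.4$. $\square$

### B.3 Proof of Lemma 5.3

Let $\Gamma$ be the Gram matrix of $u_1,\dots,u_n$, and let $L$ be its strictly lower triangular part. Put $\nu=1/\chi$. Then $\|\Gamma\|\le\nu$ and $\|u_t\|\le1$.

**Step 1: $\|L\|\le1$.** Call $\sum_{t\in\mathcal I}\|u_t\|^2$ the mass of an index interval $\mathcal I$. The full interval has mass at most $b\nu\le d\nu$. Every nonempty interval has an index $p$ such that the parts $\mathcal I^-$ before $p$ and $\mathcal I^+$ after $p$ each have at most half of its mass. The triangular part on $\mathcal I$ consists of the triangular parts on $\mathcal I^-$ and $\mathcal I^+$, together with the two rectangular blocks

$$
\Gamma[\{p\}\cup\mathcal I^+,\,\mathcal I^-]\qquad\text{and}\qquad\Gamma[\mathcal I^+,\,\{p\}].
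$$

Each of these blocks has norm at most $\nu$.

Apply this splitting recursively for $\lceil\log_2d\rceil$ levels. The intervals on one level are disjoint, so that level contributes a block-diagonal matrix of norm at most $2\nu$. Each remaining interval has mass at most $\nu$, and the Frobenius norm of its triangular part is at most its mass. Hence $\|L\|\le(2\lceil\log_2d\rceil+1)\nu=1$.

**Step 2: Contraction.** Fix $z_0\in\mathbb R^b$. Let $c_t=\langle u_t,z_{t-1}\rangle$ and $z_t=z_{t-1}-c_tu_t$. Since $\|u_t\|\le1$, we have $\|z_n\|^2\le\|z_0\|^2-\|c\|^2$. Moreover,

$$
\langle u_t,z_0\rangle=c_t+\sum_{s<t}\langle u_t,u_s\rangle c_s=\big((I+L)c\big)_t .
$$

Therefore $\mu\|z_0\|^2\le\|(I+L)c\|^2\le4\|c\|^2$, and the claim follows. $\square$

### B.4 Proof of Theorem 5.4

Work on the event of Lemma 5.2. A marked tick emits at most two updates and a stray tick emits one. The load is therefore at most $2\cdot2m+m=5m$.

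Consider an active tick $t$ with coordinate $i$.

- If it reflects, then by (7) it contributes the factor $R_i(I-\gamma_ta_ia_i^\top)$ with $\gamma_t=\eta\ell_i$.
- Otherwise it contributes $(I-\omega^{(i)}a_ia_i^\top)^2=I-\gamma_ta_ia_i^\top$ with $\gamma_t=\eta\ell_i(2-\eta\ell_i)$.

In both cases $\eta\ell_i\le\gamma_t\le2\eta\ell_i$, and the factor equals $U_t(I-\gamma_t\alpha_t\alpha_t^\top)U_{t-1}^\top$. Inactive ticks do not change $U_t$. The product therefore telescopes to

$$
W=U_{dN}\prod_{t\text{ active}}(I-\gamma_t\alpha_t\alpha_t^\top),
$$

with later ticks on the left. Stray ticks have $\gamma_t\le\eta$, so parts (i) and (ii) of Lemma 5.2 give

$$
\frac1{8\chi}I\preceq\eta Q\preceq\sum_{t\text{ active}}\gamma_t\alpha_t\alpha_t^\top\preceq2\eta Q+\eta mI\preceq\frac1\chi I .
$$

Apply Lemma 5.3 with $u_t=\sqrt{\gamma_t}\,\alpha_t$. Since $U_{dN}$ is orthogonal, $\|W\|^2\le1-1/(32\chi)$. After $\lceil32\chi\ln(1/\varepsilon)\rceil$ periods, $f$ has decreased by a factor $\varepsilon$ on every instance. This gives (10). If $A$ is nonsingular, then $b=d$ and every $\ell_i$ equals $1$. $\square$

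### B.5 Proof of Corollary 5.5

Treat each active tick as a single update with step size $\omega^{(i)}$ or $\omega^{(i)}(2-\omega^{(i)})$. Both values lie in $(0,2)$. A *chain* is an increasing sequence of active ticks in which consecutive coordinates $i,j$ satisfy $A_{ij}\ne0$. The *depth* of an active tick is the length of the longest chain ending at it.

Two ticks of equal depth have orthogonal columns. Their coordinates are thus distinct, and their factors commute. Sorting the ticks by depth exchanges only commuting factors, so it preserves $W$. Each depth class can then be executed as one cyclic sweep, with step size $0$ on the unused coordinates. It remains to bound the length of a chain.

Let $k=\lceil30\Delta m\rceil$ and $n=k+\lfloor m\rfloor\le32\Delta m$. By (11), $N=m/\theta\ge k$. If there are at most $m$ stray ticks, then a chain of length $n$ contains $k$ marked ticks. We count the ways this can happen.

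- There are at most $d\Delta^n$ choices for the coordinates of the chain.
- There are at most $2^n$ choices for the positions of the $k$ marked ticks in the chain.
- There are at most $\binom{N+k-1}{k}\le(2eN/k)^k$ choices for the rounds of those ticks.

A round and a coordinate determine a tick, and any $k$ distinct ticks are all marked with probability $\theta^k$. The probability of having at most $m$ stray ticks and a chain of length $n$ is thus at most

$$
d(2\Delta)^n\Big(\frac{2em}k\Big)^k\le d(2\Delta)^m\Big(\frac{4e}{30}\Big)^k\le d\,e^{-28\Delta m}<0.01 .
$$

With probability above $1/2$, the event of Lemma 5.2 holds and every depth is below $32\Delta m$. $\square$

## C Details for the Lower Bounds

Every initial residual $r_0\in\mathbb R^b$ arises from an instance, for example $x_0=0$ and $y=-r_0$.

### C.1 Proof of Theorem 6.1

Let $\psi=\sqrt{b/(2d\kappa)}$, and split $\mathbb R^b$ into $b/2$ coordinate planes. In each plane take the two columns $(\sqrt{1-\psi^2},\pm\psi)$, each repeated $d/b$ times. On that plane,

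$$
H=\tfrac db\operatorname{diag}(2-2\psi^2,\,2\psi^2)\succeq\kappa^{-1}I .
$$

Let $r_0$ equal $(0,1)$ in each plane. Then $\|r_0\|^2=b/2$ and $|\langle a_i,r_0\rangle|=\psi$ for all $i$.

Write $c_t=\langle a_{i_t},r_{t-1}\rangle$. If $\|r_T\|\le\|r_0\|/2$, then

$$
\frac b4\le\langle r_0,r_0-r_T\rangle\le\psi\sum_{t=1}^T\omega_t|c_t| . \tag{12}
$$

The norm of the residual within each plane never increases, so $|c_t|\le1$. Hence $T\ge b/(8\psi)\ge\sqrt{bd\kappa}/6$.

If every $\omega_t\le2-\delta$ with $\delta>0$, then (3) gives

$$
\sum_t\omega_t^2c_t^2\le\frac2\delta\sum_t\omega_t(2-\omega_t)c_t^2\le\frac b\delta .
$$

Applying the Cauchy–Schwarz inequality to (12) yields $T\ge\delta b/(16\psi^2)=\delta d\kappa/8$. $\square$

### C.2 A Bound for Graph Cuts

Given a connected graph on a vertex set $\mathcal V$, take one column $(e_u-e_v)/\sqrt2$ for each edge $uv$. Identify $\mathbb R^b$ with the mean-zero functions on $\mathcal V$. Then

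$$
z^\top Hz=\tfrac12\mathcal E(z),\qquad\text{where}\qquad \mathcal E(z)=\sum_{uv}\big(z(u)-z(v)\big)^2 .
$$

**Lemma C.1.** *Let $r_0$ equal $1$ on a set $\mathcal S$, equal $-1$ on another set of the same size, and vanish elsewhere. Suppose that a possibly random schedule with step sizes in $[0,2]$ achieves $\mathbb E\|r_T\|^2\le\|r_0\|^2/4$. Then its expected number of updates on edges leaving $\mathcal S$ is at least $|\mathcal S|/7$.*

**Proof.** An update on $uv$ replaces $r(u)$ and $r(v)$ by convex combinations of them with the same sum. All entries therefore stay in $[-1,1]$. The sum of $r$ over $\mathcal S$ changes only when the updated edge leaves $\mathcal S$, and then by at most $2$. This sum starts at $|\mathcal S|$. Its final expectation is at most $\sqrt{|\mathcal S|}\,\mathbb E\|r_T\|\le|\mathcal S|/\sqrt2$. Finally, $(1-1/\sqrt2)/2>1/7$. $\square$

### C.3 Proof of Theorem 6.2

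By [24], there are $3$-regular graphs on arbitrarily many vertices whose second largest adjacency eigenvalue is at most $2\sqrt2$. Fix one on $\{1,\dots,k\}$ with $k\ge6$. Its Laplacian gap is at least $3-2\sqrt2>1/6$.

Let $\mathcal V=\{\pm1\}^k\times\{1,\dots,k\}$. On each set $\{u\}\times\{1,\dots,k\}$, place a copy of the fixed graph, and call its edges *inner*. Join $(u,j)$ to $(u^j,j)$ by an *outer edge of direction $j$*, where $u^j$ is $u$ with entry $j$ negated. The resulting graph is $4$-regular. Thus $d=2|\mathcal V|=k2^{k+1}$ and $\|A\|\le4$.

**Step 1: The condition number.** Let $z$ have mean zero. Let $\bar z(u)$ be the average of $z(u,\cdot)$, and put $D=\sum_{u,j}(z(u,j)-\bar z(u))^2$. The gap of the inner graph gives $D\le6\,\mathcal E_{\rm in}(z)$. The hypercube has Laplacian gap $2$, and each vertex of $\mathcal V$ lies on exactly one outer edge. Hence

$$
\sum_u\bar z(u)^2\le\frac12\sum_{\{u,u^j\}}\big(\bar z(u)-\bar z(u^j)\big)^2\le\frac32\big(\mathcal E_{\rm out}(z)+D\big).
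$$

It follows that

$$
\|z\|^2=D+k\sum_u\bar z(u)^2\le(6+9k)\,\mathcal E(z)\le10k\,\mathcal E(z).
$$

We may therefore take $\kappa=20k$.

**Step 2: Disjoint cuts.** For each $j$, consider the instance with $r_0(u,\cdot)=u_j$. The set $\mathcal S=\{u_j=1\}$ has size $d/4$, and the edges leaving it are exactly the outer edges of direction $j$. By Lemma C.1, the coordinate sequence contains at least $d/28$ such edges in expectation. Its law is the same for all $k$ instances, and the $k$ edge sets are disjoint. Hence $T\ge kd/28=d\kappa/560$. $\square$

### C.4 Proof of Theorem 6.3

Take a complete binary tree with root $o$ and $d$ edges. Then $b=d$, so $A$ is nonsingular. Each edge meets at most four others, so $\Delta\le5$.

Let $z$ have mean zero. For a vertex $v$, let $\delta_1,\delta_2,\dots$ be the increments of $z$ along the path from $o$ to $v$. The Cauchy–Schwarz inequality gives $(z(v)-z(o))^2\le\sum_j2^j\delta_j^2$. An edge at depth $j$ lies on at most $(d+1)2^{-j}$ of these paths. Therefore

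$$
\|z\|^2\le\sum_v\big(z(v)-z(o)\big)^2\le(d+1)\,\mathcal E(z),
$$

and we may take $\kappa=2(d+1)$.

Let $r_0$ be $1$ on the left subtree, $-1$ on the right subtree and $0$ at the root. The left subtree has $d/2$ vertices, and exactly one edge leaves it. By Lemma C.1, that edge is updated at least $d/14\ge\sqrt{d\kappa}/28$ times. $\square$

## D Discussion

**Scope of the guarantees.** The theorems determine what safe schedules can achieve. They do not give a faster solver for a single linear system. The generator of Theorem 4.2 simulates greedy CD. The generator of Theorem 5.4 uses $H^{-1}$, although it runs only once per matrix. In particular, we do not provide the computationally cheap ordering that [16] asks for. We also do not prove that gradient-based training of a network finds these schedules.

**Remaining gaps.** Theorem 6.3 matches the load in Theorem 5.4 at $\kappa=\Theta(d)$, up to the factor $\log^{3/2}(2d)$. For $\kappa\ge d$, the total number of updates that a schedule fixed per matrix needs for a constant-factor reduction lies between order $d\sqrt\kappa$ and $\tilde O(d^{3/2}\sqrt\kappa)$. We have not determined its dependence on $d$. The lower bounds concern a constant-factor reduction and make no claim about the factor $\log(1/\varepsilon)$.

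**Other objectives.** Both constructions rely on the linearity of the frozen map. Extending them beyond quadratics would require a different argument.
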